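# Lower Bounds for Reducing Leasing to Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a covering problem whose elements can be leased for any of $k$ lengths of time. The General Leasing Theorem of Anthony and Gupta solves it using an algorithm for the $k$-stage stochastic version of the same problem, and loses a factor of 4. Could another reduction use fewer stages, or lose nothing? We answer both questions for uniform prices and explicit scenario trees with uniform inflation, assuming $\mathsf{NP}\ne\mathsf{RP}$. With a fixed number $s$ of stages, the best possible loss is $\Theta(L^{1/(2s)})$, where $L$ is the ratio of the longest lease to the shortest; the lower bound needs only $s+1$ lease lengths. With any number of stages the loss is at least 2. This is tight if the lengths divide one another or the prices at least double, and a randomized reduction always achieves 2.443. These lower bounds apply to every polynomial-time reduction, and use problems built for the purpose. We also give a natural separation with non-uniform prices. Bipartite Vertex Cover is solvable exactly on explicit scenario trees, but its leasing version is hard to approximate below $3/2$ under the Unique Games Conjecture, and NP-hard below $25/24$.

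**Keywords:** Hardness of approximation, leasing, stochastic combinatorial optimization, list decoding.

## 1 Introduction

In a leasing problem we know the demand on every day, and must decide which equipment to lease, when, and for how long. Anthony and Gupta [1] gave one method for all such problems. They align the leases so that days nest inside weeks and weeks inside months, and then read this calendar as the scenario tree of a stochastic program. An $\alpha$-approximation for the $k$-stage stochastic problem becomes a $4\alpha$-approximation for leasing with $k$ lease lengths.

Both the $k$ stages and the factor of 4 might be artifacts of the proof. A leasing instance contains no randomness, and for Facility Location a direct algorithm achieves ratio 3 for every $k$ [12]. *Can the general theorem be improved in the same way, so that it uses fewer stages or preserves the approximation ratio?*

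It is easy to see where the known reduction loses.

> There is one element, and every lease lasts a week. A demand on seven consecutive days costs one lease, and a demand on eight consecutive days costs two. If leases must begin on Mondays, most seven-day demands also cost two.

However, this example only defeats one reduction. Another could reorder the days, repeat them, change the weights of the elements, and call the stochastic algorithm many times. To rule out all of these, we construct problems whose stochastic versions have good polynomial-time algorithms and whose leasing versions do not.

### 1.1 Our Results and Techniques

We say that *loss $\rho$ is achievable with $s$ stages* if, for every subadditive problem, a polynomial-time $\alpha$-approximation for its $s$-stage version implies a polynomial-time (possibly randomized) $\rho\alpha$-approximation for its leasing version. As in [1], uniform leasing is paired with uniform inflation, and non-uniform leasing with non-uniform inflation. Scenario trees are given explicitly throughout.

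Our first result shows that not even one stage can be saved at constant loss.

**Theorem 1 (Stage Hierarchy).** *For all integers $s\ge1$ and $\Gamma\ge2$, there is a subadditive problem whose $s$-stage version with uniform inflation has a polynomial-time 3-approximation. Unless $\mathsf{NP}=\mathsf{RP}$, its uniform leasing version with $s+1$ lease lengths and $L=\Gamma^{2s}$ has no polynomial-time $\frac{\Gamma}{2s+2}$-approximation.*

Extra stages do not remove the constant loss.

**Theorem 2 (Factor Two).** *For every $\varepsilon>0$, there is a subadditive problem whose stochastic version with uniform inflation is solvable exactly in polynomial time, for any number of stages. Unless $\mathsf{NP}=\mathsf{RP}$, its leasing version has no polynomial-time $(2-\varepsilon)$-approximation, even with one lease length and unit prices.*

Simple refinements of the reduction in [1] complement these bounds. Call a menu of leases *regular* if each length divides the next, or if each lease costs at least twice the previous one for every element.

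**Theorem 3 (Improved Reductions).**

*(a) With $k$ stages, loss 3 is achievable, and loss 2 for regular menus.*

*(b) With $k$ stages, expected loss 2.443 is achievable.*

*(c) For uniform prices, loss $6L^{1/(2s)}$ is achievable with $s$ stages.*

The problems in Theorems 1 and 2 are artificial, and their instances satisfy a promise. Some loss is also unavoidable for a standard problem.

**Theorem 4 (Bipartite Vertex Cover).** *On bipartite graphs, stochastic Vertex Cover with non-uniform inflation and any number of stages is solvable exactly in polynomial time. For every $\varepsilon>0$, non-uniform Vertex Cover Leasing on bipartite graphs is NP-hard to approximate within $25/24-\varepsilon$. Under the Unique Games Conjecture (UGC), it is NP-hard within $3/2-\varepsilon$.*

The resulting bounds on the loss are as follows. The first three lower bounds assume $\mathsf{NP}\neq\mathsf{RP}$, and the last also assumes the UGC.

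| Prices | Stages | Lower bound | Upper bound |
|---|---|---|---|
| uniform | fixed $s<k$ | $\Omega(L^{1/(2s)})$ | $6L^{1/(2s)}$ |
| uniform, regular menu | at least $k$ | 2 | 2 |
| uniform | at least $k$ | 2 | 2.443 |
| non-uniform | at least $k$ | 3/2 | 2.443 |

The menu in Theorem 1 is regular, so the $(s+1)$-stage version of that problem has no $\frac{\Gamma}{4s+4}$-approximation unless $\mathsf{NP}=\mathsf{RP}$. Thus each additional stage can make stochastic optimization harder by an arbitrarily large factor.

To prove Theorems 1 and 2, we give each client a *public* and a *secret* way to be served. The secret way is cheaper to lease, but using it requires a satisfying assignment of a formula. We arrange that no permitted scenario tree strongly prefers it. Carefully chosen element weights could still favor the secret way, but we show that such weights reveal the assignment.

**Related Work.** Nested leases come from Meyerson's parking permit problem [11]. Together with [1], they give loss 4 in general and loss 2 when the lengths divide one another. Multistage approximation algorithms were developed in [8,13]. We are not aware of an earlier lower bound for general reductions from leasing.

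Separations between one stage and two are known under richer cost models, for spanning trees [3] and Steiner trees [7]. Theorem 1 separates every pair of consecutive stage counts under uniform inflation.

Encoding a witness so that partial information determines it is an idea of Kumar and Sivakumar [10]. Dobzinski and Vondrák [5] combined list decoding with uniquely satisfiable formulas to turn oracle lower bounds into hardness results, and we borrow this combination. Here the decoder is part of the algorithm for the easy side of the separation.

## 2 Models and Notation

A problem has a set $X$ of elements and a set of clients. Each client has a nonempty, upward-closed family of subsets of $X$ that *serve* it. We write $\mathsf{Sols}(D)$ for the sets that serve every client in $D$. Such problems are subadditive: the union of solutions for $D$ and $D'$ is a solution for $D\cup D'$.

A leasing instance lists demands $D_1,\dots,D_T$ and a menu of lengths $\ell_1<\dots<\ell_k\le T$, and we set $L=\ell_k/\ell_1$. A lease of length $\ell_i$ on $x$ may start on any day and costs $c_x(\ell_i)$. Longer leases cost no more per day. The elements active on day $t$ must form a set in $\mathsf{Sols}(D_t)$.

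**Definition 1 (Uniform Prices).** *Prices are* uniform *if $c_x(\ell)=w_x\,c(\ell)$ for element weights $w_x\geq 0$ and a common curve $c$.*

Our hard uniform instances have $w_x=1$ for all $x$, so they are also uniform in the stricter sense of [1].

**Stochastic Optimization.** An $s$-stage instance is a rooted tree with at most $s$ nodes on each root-leaf path, and a demand $D_\lambda$ at each leaf $\lambda$. We buy elements at nodes. The elements bought at the ancestors of $\lambda$, including $\lambda$ itself, must form a set in $\mathsf{Sols}(D_\lambda)$.

Under uniform inflation, buying $x$ at $v$ costs $w_x\omega_v$, where $\omega_v$ is the probability of $v$ times the accumulated inflation. Under non-uniform inflation, $\omega_v$ may also depend on $x$. Our algorithms allow arbitrary nonnegative $w$ and $\omega$.

The coding and hardness theorems that we use are stated in Appendix A.

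## 3 Observations and Reductions

We first prove the upper bounds, and then record two facts about scenario trees.

**Better Nested Solutions.** Suppose that for each $i$ we tile time by *$i$-blocks* of length $b_i\le\ell_i$, with each tiling refining the next. Offer each $i$-block at the price of a lease of length $\ell_i$. By [1, Theorem 4], every $k$-block is then a $k$-stage instance of the same cost, with uniform inflation if the prices are uniform. (If a block costs more than its children together, lower its price to their total.) So it suffices to cover an arbitrary lease cheaply by blocks.

*Proof (of Theorem 3).* (a) Let $b_1=\ell_1$ and $b_i=b_{i-1}\lfloor \ell_i/b_{i-1}\rfloor$, so that $\ell_i<b_i+b_{i-1}\le 2b_i$. A lease of length $\ell_i$ meets at most three $i$-blocks, and at most two if $b_i=\ell_i$. If it meets three, it is covered by the middle one and the two adjacent $(i-1)$-blocks, at price $c_x(\ell_i)+2c_x(\ell_{i-1})$. This gives loss 3 in general, and loss 2 for either kind of regular menu.

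(b) We use the standard device of a random scale. Choose $\xi\in[0,1)$ uniformly, and let $b_i$ be the largest number $2^{j+\xi}\le\ell_i$ with $j$ an integer. Shift all tilings by a common uniform offset. A half-open $i$-block contains at most $\ell_i$ days. Since $\log_2(\ell_i/b_i)$ is uniform on $[0,1)$, a lease of length $\ell_i$ meets at most $1+\mathbf E[\ell_i/b_i]=1+1/\ln2<2.443$ of these blocks in expectation.

(c) Discard any lease that costs at least as much as a longer one. Let $\Lambda=L^{1/(2s)}$ and $r(\ell)=c(\ell)/\ell$. Take the shortest length $\ell$ not yet handled, and keep the longest length $b$ with $c(b)\le\Lambda c(\ell)$. This handles every $\ell'\ge\ell$ with $r(b)\le\Lambda r(\ell')$, because
$$\lceil \ell'/b\rceil\, c(b)\le c(b)+\ell' r(b)\le2\Lambda c(\ell').$$
The next unhandled length $\ell^+$ exceeds $b$. Hence $c(\ell^+)>\Lambda c(\ell)$ and $r(\ell^+)<r(b)/\Lambda\le r(\ell)/\Lambda$, which give $\ell^+>\Lambda^2\ell$. Repeating this step therefore keeps at most $s$ lengths. Now apply (a) to them. ∎

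**Structure of Stochastic Solutions.** For a set $R$ of leaves, let $g(R)$ be the least $\omega$-weight of a node set containing an ancestor of each leaf in $R$. Choosing a stochastic solution amounts to choosing $Z_\lambda\in\mathsf{Sols}(D_\lambda)$ for each leaf, at cost
$$\sum_{x}w_x\,g(R_x),\qquad R_x=\{\lambda:x\in Z_\lambda\}.\tag{1}$$

We compute $g$ from the leaves up. At a leaf let $g_\lambda(R)=\omega_\lambda\mathbf 1[\lambda\in R]$. At an internal node let $g_v(R)=\min\{\omega_v,\sum_u g_u(R)\}$, where $u$ ranges over the children of $v$. Call $v$ *tight* for $R$ if it is a leaf in $R$, or an internal node with $\omega_v\le\sum_ug_u(R)$. Let $\mathsf{top}(R)$ be the set of tight nodes with no tight proper ancestor.

**Lemma 1.** *The function $g$ is monotone and submodular, and $\mathsf{top}(R)$ covers $R$ with weight $g(R)$. A node that is tight for $R$ is tight for every superset of $R$.*

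*Proof.* Sums and truncations of monotone submodular functions are monotone and submodular. By induction, the highest tight nodes within the subtree of $v$ have weight $g_v(R)$. The last claim holds because every $g_u$ is monotone. ∎

**Lemma 2 (Few Classes).** *Assume uniform inflation.*

*(a) For any $C\subseteq X$, replacing every $Z_\lambda\cap C$ by the $|Z_\lambda\cap C|$ lightest elements of $C$ does not increase (1).*

*(b) Suppose that $X$ is partitioned into a constant number of classes, and that feasibility can be decided in polynomial time from the number of elements owned in each class. Then the stochastic problem is solvable exactly in polynomial time.*

*Proof.* (a) Order $C$ by weight. If $x$ precedes $y$ and $R_y\not\subseteq R_x$, replace $(R_x,R_y)$ by $(R_x\cup R_y,R_x\cap R_y)$. Every leaf keeps the same number of elements. By Lemma 1, the cost changes by
$$w_x\,[g(R_x\cup R_y)-g(R_x)]-w_y\,[g(R_y)-g(R_x\cap R_y)]\le0 .$$
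Each step moves some leaves to an earlier element, so the process ends, and then every $Z_\lambda\cap C$ is a prefix of $C$.

(b) Apply (a) to each class of an optimal solution, and buy each $x$ at $\mathsf{top}(R_x)$. Then $x$ is owned at $v$ exactly when some ancestor of $v$ is tight for $R_x$. By Lemma 1, the elements owned at each node form a prefix of every class. A dynamic program over pairs (node, vector of prefix lengths) finds the best solution of this form. ∎

## 4 Lower Bounds for General Reductions

Both lower bounds start from a leasing instance of constant size, which we call a template. We first show how to turn any template into a problem.

### 4.1 Hiding a Leasing Strategy

**Definition 2 (Template).** *A template consists of days $[T]$, a menu with price curve $c$, and two finite sets of tokens. Each* secret token *$j$ has a set of days $A_j\subseteq[T]$. For each day $t$, a nonempty upward-closed family specifies which sets of* public tokens *serve $t$.*

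Let $\mathsf{Sec}$ be the least cost of leasing every secret token $j$ throughout $A_j$. Let $\mathsf{Pub}$ be the least cost of leasing public tokens so that every day is served.

**The Problem.** Fix a template and a large prime $q$. Number the tokens of each kind by distinct elements of $\mathbb F_q$. An instance of our problem $\Pi$ is a Boolean formula $\varphi$ with at most one satisfying assignment. Encode assignments by the code of Theorem 5 with $\gamma=q^{-3}$. If $\varphi$ is satisfiable, let $z\in\mathbb F_q^N$ be the encoding of its assignment.

The clients are $[T]$, and the elements are $X=\mathbb F_q^2\times[N]$. Each point $(a,b)$ of the plane $\mathbb F_q^2$ gives a *cell* $\{(a,b)\}\times[N]$. A set $Z\subseteq X$ *fills* a cell if it misses at most $N/q$ of the cell's elements. It *holds* public token $p$ if it fills all the cells on some line of slope $p$. When $z$ exists, define
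$$S_j=\{(a,b,i):b+z_i=j\}\qquad (j\in\mathbb F_q).$$
These sets partition $X$, and each has $qN$ elements.

The set $Z$ serves client $t$ in either of two cases:

- *publicly*, if the public tokens that it holds serve $t$;
- *secretly*, if $\varphi$ is satisfiable and $Z\supseteq S_j$ for every secret token $j$ with $t\in A_j$.

Both conditions are upward closed, so $\Pi$ is subadditive.

**Lemma 3 (Leasing Is Hard).** *Fix $\rho<\mathsf{Pub}/\mathsf{Sec}$. If $q$ is large enough and $\mathsf{NP}\ne\mathsf{RP}$, then the leasing version of $\Pi$, with the template's menu and unit weights, has no polynomial-time $\rho$-approximation.*

*Proof.* Let $D_t=\{t\}$. If $\varphi$ is satisfiable, lease each $S_j$ throughout $A_j$, at cost $qN\cdot\mathsf{Sec}$.

Otherwise every day must be served publicly. Take any feasible solution. For each day and each token held on that day, fix one line that witnesses this. There are at most $m$ such (day, line) pairs, where $m$ is $T$ times the number of public tokens.

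Partition $X$ into the $qN$ *columns* $\{a\}\times\mathbb F_q\times\{i\}$. The cells of each line contain exactly one element of each column. Call a column *good* if fixed lines of different slopes have different elements in it, and the element of every fixed line is active on that line's day. Two lines of different slopes meet in one point, and a filled cell misses at most a $1/q$ fraction of its elements. So the fraction of columns that are not good is at most $\big(\binom m2+m\big)/q\le m^2/q$.

In a good column, give each public token all the leases on the elements of its fixed lines. No lease goes to two tokens, and every day of the template is served. Hence each good column costs at least $\mathsf{Pub}$, and the solution costs at least $(1-m^2/q)\,qN\cdot\mathsf{Pub}$.

For large $q$, a $\rho$-approximation therefore decides whether $\varphi$ is satisfiable. Theorem 6 completes the proof. ∎

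**The Stochastic Algorithm.** Now let $w$ be arbitrary element weights. For a cell $C$, let $C^-$ be its $N-N/q$ lightest elements. We say that $z$ is *spread* if
$$w(S_j\cap C)\ge w(C^-)/q\qquad\text{for all cells $C$ and all } j\in\mathbb F_q .\tag{2}$$

**Lemma 4.** *There is a polynomial-time procedure that finds the satisfying assignment whenever it exists and $z$ is not spread.*

*Proof.* Suppose that (2) fails for $C$ and $j$. Identify $C$ with $[N]$, so that $S_j\cap C$ is the set of positions where $z$ has a certain symbol $\sigma$. Let $H_\theta$ be the set of positions of weight greater than $\theta$. Then
$$w(S_j\cap C)=\int_0^\infty|H_\theta\cap S_j|\,d\theta,\qquad w(C^-)=\int_0^\infty\max\{|H_\theta|-N/q,\,0\}\,d\theta .$$
So on some $H=H_\theta$, the symbol $\sigma$ occurs fewer than $|H|/q-N/q^2$ times. Another symbol $\sigma'$ must then occur more than $|H|/q+N/q^3$ times on $H$. Some symbol $\sigma''$ occurs at least $(N-|H|)/q$ times outside $H$.

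The word equal to $\sigma'$ on $H$ and to $\sigma''$ elsewhere agrees with $z$ in more than $(1/q+q^{-3})N$ positions. There are at most $q^4(N+1)$ choices of $(C,H,\sigma',\sigma'')$. List-decode all the resulting words, and test each candidate against $\varphi$. ∎

Our algorithm first runs this procedure. If it finds the assignment, it applies Lemma 2(b) with the $q^3$ classes $C\cap S_j$. Otherwise it applies Lemma 2(b) with the cells as classes, and returns the best solution that serves every client publicly. The running time is polynomial because $q$ is a constant.

To analyze it, suppose that each leaf has a set of days $E_\lambda$, and write $R(A)=\{\lambda:E_\lambda\cap A\ne\emptyset\}$. A *public plan* assigns a leaf set $Q_p$ to each public token, so that $\{p:\lambda\in Q_p\}$ serves every day in $E_\lambda$.

**Lemma 5 (Replacing the Secret).**

*(a) Suppose that every $s$-stage tree, with any sets $E_\lambda$, has a public plan with $\sum_p g(Q_p)\le2\sum_j g(R(A_j))$. Then the algorithm is a 3-approximation for $s$ stages.*

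*(b) Suppose that there are sets $F_p\subseteq[T]$ such that $\{p:t\in F_p\}$ serves $t$ for each $t$, and that $\sum_ph(F_p)\le\sum_jh(A_j)$ for every monotone submodular $h$ with $h(\emptyset)=0$. Then the algorithm is exact for any number of stages.*

*Proof.* The algorithm is exact if $\varphi$ is unsatisfiable or the assignment is found. So assume that $z$ exists and is spread. It suffices to exhibit a cheap solution that serves every client publicly.

Fix an optimal solution $(Z_\lambda)$. Let $E_\lambda$ be the clients in $D_\lambda$ that $Z_\lambda$ does not serve publicly. Let $O_C$ be the set of leaves at which $Z_\lambda$ fills the cell $C$. Write $g(Q\mid O)=g(Q\cup O)-g(O)$, and put
$$\Phi=\sum_Cw(C^-)\,g(O_C).$$

We first bound the optimum from below. For $x\in C$ let $O_x=R_x\cap O_C$. Each leaf of $O_C$ belongs to at least $|C^-|$ of these sets. So Lemma 2(a) gives $\sum_{x\in C}w_xg(O_x)\ge w(C^-)g(O_C)$.

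If $x\in S_j\cap C$ for a secret token $j$, then $R_x\supseteq O_x\cup R(A_j)$. Since $O_x\subseteq O_C$, submodularity gives $g(R_x)\ge g(O_x)+g(R(A_j)\mid O_C)$. Summing over $x$ and using (2),
$$\mathsf{OPT}\ge\Phi+\sum_C\frac{w(C^-)}q\sum_jg(R(A_j)\mid O_C).\tag{3}$$
Using only $R_x\supseteq R(A_j)$, we also get
$$\mathsf{OPT}\ge\sum_C\frac{w(C^-)}q\sum_jg(R(A_j)).\tag{4}$$

Now take any public plan. Give $C^-$ to every leaf in $O_C$, which keeps all the publicly served clients served. For each $p$, choose a uniformly random line of slope $p$, and give $C^-$ to every leaf in $Q_p$ for each cell $C$ on this line. This serves the remaining clients publicly. A cell lies on the chosen line with probability $1/q$. By submodularity, the expected cost is at most
$$\Phi+\sum_C\frac{w(C^-)}q\sum_pg(Q_p\mid O_C).\tag{5}$$

For (a), we have $g(Q_p\mid O_C)\le g(Q_p)$, so (3) and (4) bound (5) by $3\,\mathsf{OPT}$.

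For (b), take $Q_p=R(F_p)$. For each cell, the function $h(A)=g(R(A)\mid O_C)$ is monotone and submodular, with $h(\emptyset)=0$. So (5) is at most the right side of (3). ∎

In either case, feasibility for $\Pi$ is decidable in polynomial time. To test $Z$, run the algorithm on a one-node tree with weight 0 on $Z$ and weight 1 elsewhere.

### 4.2 Every Stage Is Needed

*Proof (of Theorem 1).* Let $k=s+1$ and $T=\Gamma^{2s}$. The menu is
$$\ell_i=\Gamma^{2(i-1)},\qquad c(\ell_i)=\Gamma^{i-1}\qquad(1\le i\le k).$$
Tile $[T]$ by $i$-blocks of length $\ell_i$, so that each $(i+1)$-block has $\Gamma^2$ children.

**The Template.** Each $i$-block $B$ has $\Gamma^{i-1}$ secret tokens with day set $B$. Leasing the tokens of one level by leases of the matching length costs $T$. So $\mathsf{Sec}\le kT$.

For each $i\le s$ and each set of $\Gamma$ distinct $i$-blocks with a common parent, create an *$i$-bundle* of $\Gamma^i$ new public tokens. The bundle is *valid* on the days of those $\Gamma$ blocks. A set of public tokens serves $t$ if it contains an entire bundle that is valid on $t$.

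**Bundles Are Expensive to Lease.** In a feasible solution, let each day choose one bundle that serves it, and divide a unit charge equally among the bundle's tokens. Each token passes its share to one of its active leases.

An $i$-bundle is valid on $\Gamma\ell_i$ days. So a lease of length $\ell_j$ on one of its tokens receives at most $\min\{\ell_j,\Gamma\ell_i\}/\Gamma^i$. If $j\le i$, this is at most $\Gamma^{2j-2-i}$. If $j>i$, it is at most $\Gamma^{i-1}$. In both cases it is at most $\Gamma^{j-2}=c(\ell_j)/\Gamma$. Hence $\mathsf{Pub}\ge\Gamma T$, and Lemma 3 gives hardness $\Gamma/(2k)$.

**Bundles Are Cheap with $s$ Stages.** Fix an $s$-stage tree and sets $E_\lambda$. For $i\le s$, an $(i+1)$-block $B$, and a node $v\in\mathsf{top}(R(B))$, let
$$M_{B,v}=\{B'\text{ a child of }B:\ v\in\mathsf{top}(R(B'))\}.$$
At $v$, buy $\lceil|M_{B,v}|/\Gamma\rceil$ many $i$-bundles that together are valid on all the blocks of $M_{B,v}$. Let $Q_p$ be the set of leaves below the nodes where $p$ is bought.

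To see that this is a public plan, take $t\in E_\lambda$, and let $B_1\subset\dots\subset B_k$ be the blocks containing $t$. Let $v_i$ be the ancestor of $\lambda$ in $\mathsf{top}(R(B_i))$. By Lemma 1, each $v_{i+1}$ is an ancestor of $v_i$. But $\lambda$ has at most $k-1$ ancestors, so $v_i=v_{i+1}$ for some $i$. Then $B_i\in M_{B_{i+1},v_i}$, and a bundle valid on $t$ is bought at $v_i$.

The pair $(B,v)$ buys at most $\Gamma^i+\Gamma^{i-1}|M_{B,v}|$ tokens. Write $G_i=\Gamma^{i-1}\sum_{B}g(R(B))$, where the sum is over the $i$-blocks. Then
$$\sum_pg(Q_p)\le\sum_{i=1}^{s}(G_{i+1}+G_i)\le2\sum_{i=1}^kG_i=2\sum_jg(R(A_j)).$$
Lemma 5(a) now gives the 3-approximation. ∎

Thus, unless $\mathsf{NP}=\mathsf{RP}$, any loss achievable with $s$ stages is at least $L^{1/(2s)}/(6s+6)$ when $L=\Gamma^{2s}$. This matches the exponent in Theorem 3(c).

### 4.3 A Factor of Two Is Needed

We return to the example from the introduction. A window one day longer than a lease costs twice as much to lease. On average, however, it costs only slightly more under any monotone submodular function.

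*Proof (of Theorem 2).* There is one lease length $\ell$, of price 1, and $T=\ell^2$. Below, all intervals are intersected with $[T]$.

For each of the $T+\ell-1$ integers $r$ with $I_r=[r,r+\ell-1]$ nonempty, create $\ell+1$ secret tokens with day set $I_r$. For each $r\in[T-\ell]$, create $\ell$ public tokens $p$ with $F_p=[r,r+\ell]$. A set of public tokens serves $t$ if it contains every $p$ with $t\in F_p$.

Each secret token needs one lease, and each public token needs two. Therefore
$$\frac{\mathsf{Pub}}{\mathsf{Sec}}=\frac{2\ell\,(T-\ell)}{(\ell+1)(T+\ell-1)},$$
which exceeds $2-\varepsilon$ for large $\ell$. Lemma 3 gives the hardness.

It remains to check the condition of Lemma 5(b). The argument is the familiar one showing that the entropy per symbol of a stationary process does not increase with the block length. Given $h$, define
$$\mu(t)=h([t-\ell,t])-h([t-\ell,t-1])\ge0\qquad(t\in[T]).$$
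Adding the days of $I_r$ from left to right and using submodularity gives $h(I_r)\ge\sum_{t\in I_r}\mu(t)$. Every day lies in $\ell$ of the intervals $I_r$, so $\ell\sum_t\mu(t)\le\sum_rh(I_r)$. Hence
$$\sum_ph(F_p)=\ell\sum_{r=1}^{T-\ell}\big(h(I_r)+\mu(r+\ell)\big)\le(\ell+1)\sum_rh(I_r)=\sum_jh(A_j).\qquad∎$$

## 5 Vertex Cover Leasing on Bipartite Graphs

In this problem the elements are vertices and the clients are edges. We prove Theorem 4, beginning with its easy half.

**The Stochastic Version.** A solution assigns each pair (leaf, demanded edge) to the left or right endpoint of the edge. Let $S$ be the set of pairs assigned to the left. By Lemma 1, applied with each vertex's own node weights, a left vertex pays a submodular function of $S$. A right vertex pays a submodular function of the complement of $S$, which is also submodular in $S$. So the total cost can be minimized in polynomial time [6].

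**The Leasing Instance.** Let $G$ be any $n$-vertex graph, let $k$ be a constant, and put $T=5^k$. For $1\le i\le k$, tile $[T]$ by $i$-blocks of length $5^i$, and offer the lease length $\ell_i=3\cdot5^{i-1}$. The first fifth of a block is its *early* part, and the last fifth is its *late* part.

For each $v\in V(G)$ and each $i$-block $B$, create a *gadget* with a left vertex $x_{v,B}$ and a right vertex $y_{v,B}$. A lease of length $\ell$ on either vertex costs $|B|\max\{1,\ell/\ell_i\}$. We may assume that only length $\ell_i$ is used on them, since shorter leases can be extended and longer ones split at no cost. One such lease can cover the first three fifths of $B$ or the last three fifths. It cannot meet both the early and the late part.

There are three kinds of demands.

1. The edge $x_{v,B}\,y_{v,B}$ is demanded on every day of $B$.
2. Each gadget vertex has a private neighbor with the same prices, and the edge to it is demanded on the middle day of $B$. Leases on the neighbor can be moved to the gadget vertex, so we may assume that both gadget vertices are active on that day.
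3. Suppose that $u$ and $v$ are adjacent in $G$, and that day $t$ is early in $B$ and late in $B'$. (These blocks may have different lengths.) Then the edges $x_{u,B}\,y_{v,B'}$ and $y_{u,B}\,x_{v,B'}$ are demanded on day $t$.

The graph is bipartite, and the sum of $|B|$ over all gadgets is $W=knT$.

**Lemma 6.**

*(a) If deleting at most $\eta n$ vertices makes $G$ bipartite, there is a solution of cost at most $(2+2\eta)W$.*

*(b) From any solution of cost at most $(3-2\beta-20/k)W$, we can find an independent set of at least $\beta n$ vertices in $G$ in polynomial time.*

*Proof.* (a) Let $V_+$ and $V_-$ be the two sides. For $v\in V_+$, lease $x_{v,B}$ on the first three fifths of $B$ and $y_{v,B}$ on the last three fifths. For $v\in V_-$, do the opposite. For a deleted vertex, take all four leases. This has the stated cost and meets the first two kinds of demands.

In a demand of the third kind, $x_{u,B}\,y_{v,B'}$ is uncovered only if $u,v\in V_-$. Similarly, $y_{u,B}\,x_{v,B'}$ is uncovered only if $u,v\in V_+$. Neither case occurs for adjacent $u$ and $v$.

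(b) Every gadget has at least two leases. Suppose that it has exactly two, one on each vertex. By the first kind of demand, one of them meets the early part and misses the late part, and the other does the reverse. Call the gadget *positive* if $x_{v,B}$ has the early lease, and *negative* otherwise.

Let $J_t$ be the set of vertices $v$ that have both a positive gadget in which $t$ is early and a positive gadget in which $t$ is late. If two vertices $u,v\in J_t$ were adjacent, a demanded edge $y_{u,B}\,x_{v,B'}$ would be uncovered on day $t$. So $J_t$ is independent. Negative gadgets give independent sets in the same way. Let $\beta'n$ be the size of the largest of these $2T$ sets.

Fix $v$, choose $t$ uniformly, and reveal the blocks containing $t$ from largest to smallest. Whenever we reach a block whose gadget for $v$ is positive, $t$ is early in it with conditional probability $1/5$. Let $N_1$ count these blocks up to and including the first in which $t$ is early, or all of them if there is none. Then $\mathbf E[N_1]\le5$. Define $N_2$ in the same way for the late parts.

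If $v\notin J_t$, the number of positive gadgets of $v$ whose block contains $t$ equals $N_1$ or $N_2$. In any case it is at most $k$. Its expectation is therefore at most $10+k\Pr[v\in J_t]$.

Summing over $v$, the positive gadgets have total block length at most $(10/k+\beta')W$. The same bound holds for the negative gadgets. Every other gadget has at least three leases, so the solution costs at least $(3-2\beta'-20/k)W$. Hence $\beta'\ge\beta$. ∎

To finish the proof of Theorem 4, take $k$ large. By Theorem 7(a), under the UGC we may take $\eta$ and $\beta$ arbitrarily small, so the gap approaches $3/2$. For the graphs of Theorem 7(b), we keep the two largest color classes. We may then take $\eta$ arbitrarily close to $1/3$ and $\beta$ arbitrarily close to $1/9$, so the gap approaches $(3-2/9)/(2+2/3)=25/24$. ∎

## 6 Conclusions

Assuming $\mathsf{NP}\ne\mathsf{RP}$, the General Leasing Theorem for uniform prices needs one stage per lease length to achieve constant loss. Its best constant on regular menus is exactly 2. Improvements beyond these limits must use properties of the particular problem, or a stronger stochastic algorithm than one for explicit trees with uniform inflation.

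Several gaps remain. For arbitrary uniform menus, the best constant lies between 2 and 2.443. Our proofs of Theorems 1 and 2 use uniform inflation, and we do not know whether algorithms for non-uniform inflation permit better reductions. For bipartite Vertex Cover Leasing with regular menus, Theorems 3 and 4 place the best ratio between $3/2$ and 2 under the UGC. Finally, we would like to see a natural problem that exhibits the hierarchy of Theorem 1.

## A Codes and Hardness Results

**Theorem 5 ([9]).** *For every fixed prime $q$ and $\gamma>0$, there is a polynomial-time encoding of $n$-bit strings as words in $\mathbb F_q^N$, where $N=\mathrm{poly}(n)$, with the following property. Given any word, one can list in polynomial time all strings whose encodings agree with it in at least $(1/q+\gamma)N$ positions.*

We may assume that $q$ divides $N$: write each codeword $q$ times, and decode the copies separately.

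**Theorem 6 ([14]).** *If a randomized polynomial-time algorithm decides satisfiability for formulas promised to have at most one satisfying assignment, then $\mathsf{NP}=\mathsf{RP}$.*

**Theorem 7 ([2,4]).** *Fix a small $\delta>0$, and let $G$ have $n$ vertices.*

*(a) Under the UGC, it is NP-hard to find an independent set of size $\delta n$, even if $G$ has two disjoint independent sets of size at least $(1/2-\delta)n$ each.*

*(b) It is NP-hard to find an independent set of size $(1/9+\delta)n$, even if $G$ has a 3-colorable induced subgraph on at least $(1-\delta)n$ vertices.*
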